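# How Much Data Certifies an LLM's Equivalent Sample Size? The Value of a Monotone Error Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equivalent sample size of a large language model (LLM) is the number of training observations a comparator algorithm needs to match it. Gao, Han and Liang (2026) bound this quantity from below by block-out cross-validation, assuming that the comparator's error falls with its training size. We determine how far their procedure can be improved. For losses in $[0,1]$ and any nonincreasing error curve, with all errors between 0.1 and 0.5, we find the number of observations needed to certify that the equivalent sample size exceeds $N$. The result holds up to absolute constants, in the worst case over comparators with that curve. Suppose the curve approaches its limit like $N^{-\beta}$, with $0<\beta<1$, and the equivalent sample size is $2N$. The number is then of order $N^{1+2\beta}\log N$ if monotonicity is not assumed, $N^{1+2\beta}$ if it is assumed in the sampled population, and $N^{1+\beta}$ if it is assumed in a fixed Hellinger neighborhood of that population. With suitable critical values, block-out cross-validation attains the first two rates. It misses the third, which follows from a new inequality bounding the sensitivity of a monotone error curve to the population.

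## 1 Introduction

Gao, Han and Liang (2026), henceforth GHL, value a pretrained LLM by its *equivalent sample size* (ESS): the smallest training size at which a comparator algorithm predicts as well as the LLM. Measuring this value takes human data, the very resource that the LLM is meant to save. GHL show that their lower confidence bound is valid as the data grow with training sizes held fixed. They do not ask how much data an informative bound requires, or whether another procedure could manage with less.

This paper answers both questions in the worst case over comparators. The answer turns on their assumption that the comparator's error curve is nonincreasing, which they use to order a sequence of hypotheses. If this assumption survives small changes in the population, it also limits how sharply the comparator's error can respond to such changes. That makes the error easier to estimate.

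The reason is as follows. The gain from doubling the training sample is a smooth function of the population, and monotonicity says that it is nonnegative. A smooth nonnegative function cannot be steep where it is small. Summing over doublings bounds the sensitivity of the error in terms of the curve itself.

To state the result, let $e_1\ge\dots\ge e_N$ be the comparator's errors, let $\Delta_M=e_M-e_{\rm LLM}$, and suppose $\Delta\equiv\Delta_N>0$. Suppose that losses lie in $[0,1]$ and that all these errors lie in $[0.1,0.5]$. Up to absolute constants, certifying that the ESS exceeds $N$, with 95% coverage and 90% power, takes the following number of observations.

| Monotonicity is assumed | Worst-case number of observations |
|---|---|
| nowhere | $\max_{M\le N}\ M\log(N-M+2)/\Delta_M^2$ |
| in the sampled population | $N/\Delta^2$ |
| in every population | $\big(1+\sum_{M\le N}\sqrt{(e_M-e_N)/M}\big)^2/\Delta^2+N/\Delta$ |

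Theorem 4.3 also covers every neighborhood radius between the last two rows.

Section 2 defines the cost of certification. Section 3 describes a procedure with finite-sample coverage. Section 4 gives the sensitivity inequality, the matching upper and lower bounds, and an example in which block-out cross-validation falls short. Section 5 evaluates the bounds for power-law curves, and Section 6 allows small violations of monotonicity. The comparators in our lower bounds are built for the purpose, and we claim no lower bound for the lasso or for random forests.

### 1.1 Related Literature

**Equivalent Sample Size.** The ESS, block-out cross-validation and the sequential stopping rule are from GHL. Their January 2026 version assumes monotonicity and allows any grid of training sizes. Their December revision drops the assumption and tests every size. These correspond to the second and first rows of the table. Dropping the assumption costs nothing in coverage, but we show that it can cost every valid procedure a logarithmic factor in data.

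**Limits of Algorithm Evaluation.** The closest lower bound is that of Luo and Barber (2024). Their power bound forces a black-box test of an algorithm's risk to use at least of order $N/\Delta$ observations. Our bounds apply to an analyst who knows the algorithm completely, and they hold for a prescribed error curve under each form of monotonicity. Kong and Valiant (2018) show that much less data can suffice to evaluate the best linear predictor.

**Cross-Validation and Monotone Learning.** Guarantees for cross-validation at large training sizes usually assume algorithmic stability (Austern and Zhou, 2020; Bayle et al., 2020; Lei, 2025). We assume none. Monotonicity in every population is the "smartness" of Devroye, Györfi and Lugosi (1996). It can fail for empirical risk minimizers (Loog, Viering and Mey, 2019). It is, however, compatible with universal consistency (Pestov, 2022), and any classifier can be converted into a monotone one with similar performance (Bousquet et al., 2022). We know of no earlier use of it to bound the variance of a risk estimator.

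**Techniques.** The calculus fact about nonnegative functions is Glaeser's (1963), and Srebro, Sridharan and Tewari (2010) apply it to loss functions. We treat cross-validation as a U-statistic (Hoeffding, 1948; Fuchs et al., 2013), approximated by random subsets (Blom, 1976). Our test adapts the sample-splitting idea of Kuchibhotla, Balakrishnan and Wasserman (2024). The two-point and mixture arguments in the lower bounds are standard (Ingster and Suslina, 2003).

## 2 Framework

Section 2.1 fixes notation, Section 2.2 states the monotonicity assumption, and Section 2.3 defines the quantity we characterize. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

### 2.1 Setup

A *problem* consists of a space of observations $Z=(X,Y)$, a loss with values in $[0,1]$, a fixed LLM prediction rule, and a possibly randomized comparator algorithm. In population $P$, let $e_{\rm LLM}(P)$ be the LLM's expected loss. Let $e_M(P)$ be the comparator's expected loss after training on $M$ independent observations. The ESS is
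$$N^*(P)=\min\{M\ge1: e_M(P)\le e_{\rm LLM}(P)\},$$
with $\min\emptyset=\infty$.

Let $h_M(z_1,\dots,z_{M+1})$ be the loss on the last observation after training on the others, averaged over orderings and over the algorithm's randomness. Then $e_M(P)=E_P h_M$. For any bounded function $h$ of $m$ observations, define its *influence function* at $P$ by
$$\psi^h(z)=\sum_{i=1}^m\big(E_P[h\mid Z_i=z]-E_Ph\big).$$
Write $\psi_M=\psi^{h_M}$ and $\sigma_M=\|\psi_M\|$, where $\|\cdot\|$ is the $L^2$ norm under $P$. The number $\sigma_M$ measures the sensitivity of $e_M$ to the population. The variables $E[h_M\mid Z_i]-e_M$ are mutually orthogonal projections of $h_M-e_M$, so
$$\sigma_M^2\le (M+1)\operatorname{Var}(h_M)\le (M+1)/4\le M. \tag{2.1}$$

### 2.2 Monotonicity

Let $d_H(P,Q)=\big(\int(\sqrt{dP}-\sqrt{dQ})^2\big)^{1/2}$, and fix $r\in[0,\infty]$.

**Assumption 2.1 (Monotonicity with Radius $r$).** *For every $Q$ with $d_H(P,Q)\le r$, the sequence $e_M(Q)$ is nonincreasing in $M$.*

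Let $\mathcal P_r$ be the set of populations $P$ that satisfy this assumption, and let $\mathcal P_{\rm all}$ be the set of all populations. The case $r=0$ is GHL's assumption. The case $r=\infty$ describes a comparator that is monotone in every population.

Given a nonincreasing curve and a training size $N$, put $t_M=e_M-e_N$ and
$$\Gamma=\sum_{M=1}^N\sqrt{\frac{t_M}{M}},\qquad K_r=\min_{1\le M\le N}\Big\{\sqrt M+\frac{t_M}{r}\Big\},\qquad \Lambda_r=\Gamma+K_r, \tag{2.2}$$
with $K_0\equiv\sqrt N$. Then $K_\infty=1$ and $1\le\Lambda_r\le3\sqrt N$.

### 2.3 The Cost of Certification

A *profile* is a list of numbers
$$\tfrac12\ge\bar e_1\ge\dots\ge\bar e_N>\bar e_{\rm LLM}\ge\tfrac1{10}.$$
A population *has* this profile if its errors $e_1,\dots,e_N,e_{\rm LLM}$ take these values.

**Definition 2.1.** Fix a profile and $r\in[0,\infty]\cup\{\text{all}\}$. The *certification cost* $n_r$ is the smallest $n$ for which every problem admits a possibly randomized statistic $\widehat N$ of $n$ independent observations such that

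1. $\Pr_P(\widehat N\le N^*(P))\ge0.95$ for every $P\in\mathcal P_r$;
2. $\Pr_P(\widehat N>N)\ge0.9$ for every $P\in\mathcal P_r$ that has the profile.

The statistic may depend on the problem, the profile and $r$. Lower bounds on $n_r$ therefore allow unlimited computation and unlimited queries to the LLM.

## 3 Inference: Procedure

The procedure treats the comparator as a black box and uses neither the error curve nor $r$. Split the data into $G\ge6$ disjoint groups of size $\nu=\lfloor n/G\rfloor$.

### 3.1 Estimating the Error Gap

Fix a training size $M<\nu$. Within a group, independently draw $\lceil\nu^2/(M+1)^2\rceil$ uniformly random ordered subsets of size $M$. Train the comparator on each, with fresh randomness, and record its average loss on the rest of the group. Average these losses and subtract the LLM's average loss in the group. Call the result $\widehat\Delta_M$.

Block-out cross-validation would fit about $\nu/M$ models on this group. We fit about the square of that number.

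### 3.2 A Lower Confidence Bound

**Algorithm 3.1.** Fix an increasing grid of training sizes.

- **Step 1.** At grid size $M$, reject $H_{0,M}:e_M\le e_{\rm LLM}$ if $M<\nu$ and more than nine tenths of the groups have $\widehat\Delta_M>5(M+2)/\nu$.
- **Step 2.** Move up the grid until a hypothesis is not rejected or the grid ends.
- **Step 3.** Report $\widehat N$, equal to one plus the last rejected size, or to one if there was no rejection.

With $G=6$, a rejection requires all six groups to agree. The constants are chosen for simple proofs.

## 4 Inference: Theory

Section 4.1 proves the sensitivity inequality. Section 4.2 applies it to Algorithm 3.1, Section 4.3 shows that the resulting sample sizes are optimal, and Section 4.4 returns to block-out cross-validation.

### 4.1 Monotonicity Limits Sensitivity

**Theorem 4.1 (Sensitivity Inequality).** *For any problem, any $P\in\mathcal P_r$ and any $N$,*
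$$\max_{M\le N}\sigma_M\le K_r+6\Gamma.$$

For fixed $P$ and $r>0$, the right side is $o(\sqrt N)$, because $K_r\le1+1/r$ and $e_M$ converges. The theorem therefore improves on the order of (2.1) for every such curve. Its proof contains the main idea of the paper, so we give it here.

**Lemma 4.1.** *Let $h$ be a function of $m$ observations with $|h|\le1$, and let $r>0$. If $E_Qh\ge E_Ph-\delta$ whenever $d_H(P,Q)\le r$, then*
$$\|\psi^h\|\le\sqrt{3m\delta}+\frac{\delta}{2r}.$$

*Proof.* Assume $\psi^h\ne0$. Put $u=\psi^h/\|\psi^h\|$ and $f_t=\cos t+u\sin t$. The functions $f_t$ and $f_t'$ are orthonormal in $L^2(P)$, and $f_t''=-f_t$. Hence $dQ_t=f_t^2\,dP$ is a probability measure, and
$$d_H(P,Q_t)\le\|f_t-1\|=2|\sin(t/2)|\le|t|.$$

Let $\Psi_t=\prod_{i\le m}f_t(Z_i)$ and $F(t)=E_{Q_t}h=E_P[h\Psi_t^2]$. Orthonormality gives
$$\|\Psi_t\|=1,\qquad\|\Psi_t'\|^2=m,\qquad\|\Psi_t''\|^2=m^2+4\tbinom m2\le3m^2.$$
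Thus $|F''|\le2\|\Psi_t'\|^2+2\|\Psi_t''\|\le6m$. Also $F'(0)=2E[u\psi^h]=2\|\psi^h\|$. For $0<t\le r$, Taylor's theorem yields
$$-\delta\le F(-t)-F(0)\le-2t\|\psi^h\|+3mt^2.$$
Take $t=\min\{r,\sqrt{\delta/(3m)}\}$, or let $t\downarrow0$ if $\delta=0$. ∎

*Proof of Theorem 4.1.* For $r=0$, use (2.1). Let $r>0$, fix $M_0\le N$, and set $M_j=\min\{2^jM_0,N\}$, stopping when $N$ is reached.

Apply Lemma 4.1 to $h=h_{M_{j-1}}-h_{M_j}$, viewed as a function of $M_j+1\le3M_{j-1}$ observations. Its expectation is nonnegative throughout the ball, so we may take $\delta=e_{M_{j-1}}-e_{M_j}\le t_{M_{j-1}}$. This gives
$$\|\psi_{M_j}-\psi_{M_{j-1}}\|\le3\sqrt{M_{j-1}t_{M_{j-1}}}+\frac{e_{M_{j-1}}-e_{M_j}}{2r}.$$
Since $t_M$ is nonincreasing, every integer $k\le N$ satisfies
$$\sqrt{k\,t_k}\le2\sum_{k/2<M\le k}\sqrt{t_M/M}.$$
These ranges are disjoint as $k$ runs through the sizes $M_{j-1}$. Therefore
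$$\sum_{j\ge1}\|\psi_{M_j}-\psi_{M_{j-1}}\|\le6\Gamma+\frac{t_{M_0}}{2r}. \tag{4.1}$$
Add $\sigma_{M_0}\le\sqrt{M_0}$ and minimize over $M_0$ to get $\sigma_N\le K_r+6\Gamma$. Both $\Gamma$ and $K_r$ are nondecreasing in $N$, so the bound also covers all smaller sizes. ∎

**Remark 4.1.** If no fitted rule can have error below some floor $\underline e$, then the variance of the fitted rule's error is at most $e_N-\underline e$ for elementary reasons. Theorem 4.1 needs no floor, and it does not say that fitted rules perform alike. In the example of Proposition 4.1 below, the variance of their errors stays bounded away from zero.

### 4.2 Validity and Power

In the next theorem, $\Delta_M=e_M-e_{\rm LLM}$, $\Delta=\Delta_N$ and $\Lambda_r$ are computed at $P$. The *finest grid* consists of all positive integers.

**Theorem 4.2 (Upper Bounds).** *Consider any problem.*

*(a) For every $n$ and $G\ge6$, Algorithm 3.1 satisfies $\Pr_P(\widehat N\le N^*)\ge0.95$. This holds on any grid if $P\in\mathcal P_0$, and on the finest grid for every $P$.*

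*Suppose now that $\Delta_M>0$ for all $M\le N$. Then $\Pr_P(\widehat N>N)\ge0.9$ in each of the following cases.*

*(b) $P\in\mathcal P_r$, $G=6$ and $n\ge C(\Lambda_r^2/\Delta^2+N/\Delta)$. The grid is $\{N\}$, or it is $\{1,2,4,\dots\}$ and $N$ is a power of two.*

*(c) The grid is the finest, $G=6$ and $n\ge C\max_{M\le N}M\log(N-M+2)/\Delta_M^2$.*

*(d) $P\in\mathcal P_r$, the grid is the finest, $G\ge200\log(10N)$ and $n\ge CG(\Lambda_r^2/\Delta^2+N/\Delta)$.*

The proof is in Appendix A. Part (d) serves an analyst who does not want coverage to depend on monotonicity. For a logarithmic factor more data, she keeps coverage in every population and still gains whenever Assumption 2.1 happens to hold.

### 4.3 Optimality

We now state the main result.

**Theorem 4.3 (Cost of Certification).** *For every profile and every $r\in[0,\infty]$,*
$$n_r\asymp\frac{\Lambda_r^2}{\Delta^2}+\frac N\Delta,\qquad n_{\rm all}\asymp\max_{M\le N}\frac{M\log(N-M+2)}{\Delta_M^2},$$
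*where the right sides are computed from the profile and the constants are absolute. The lower bounds hold already for binary outcomes, with randomized predictions scored by their misclassification rate.*

The upper bounds are Theorem 4.2(a)–(c), and Appendix B proves the lower bounds. Since $\Lambda_0\asymp\sqrt N$ and $\Lambda_\infty=1+\Gamma$, the theorem contains the table in the introduction.

The delicate term is $\Gamma$. To attain it, we need a comparator that follows the prescribed curve at $P$, is monotone in every population, and loses error at every training scale when $P$ moves in one direction. We build its error from a product of factors $1-(b_j+\theta/4)^2$, where $\theta$ is the mean of a binary covariate. Lemma B.1 shows that such a product has a uniformly bounded unbiased estimator, however many factors it contains.

### 4.4 Block-Out Cross-Validation

At training size $M$, GHL split the data into $B=\lfloor n/M\rfloor$ blocks, train on each block, and test on the others. Their test at level $0.05$ can reject only if the resulting estimate $\widehat e^{\,CV}_M$ exceeds the LLM's average loss $\widehat e_{\rm LLM}$.

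**Proposition 4.1.** *Fix a profile.*

*(a) The tests that reject when $\widehat e^{\,CV}_M-\widehat e_{\rm LLM}>C\sqrt{M/n}$ attain $n_{\rm all}$ on the finest grid and $n_0$ on the grid $\{N\}$, up to constants.*

*(b) Let $N\ge5$. There is a comparator that is monotone in every population, and a population with the given profile, such that*
$$\Pr\big(\widehat e^{\,CV}_N\le\widehat e_{\rm LLM}\big)\ge0.4\quad\text{whenever } n=BN\text{ and } C\le B\le c/\Delta^2.$$
*The comparator issues probability forecasts, is deterministic, and ignores the order of its training data.*

Thus block-out cross-validation is rate-optimal when monotonicity is assumed only in the sampled population, or not at all. In the worst case it gains nothing from a positive radius.

## 5 Application: Power-Law Error Curves

Take $\bar e_M=\frac14+\frac14M^{-\beta}$ with $0<\beta\le1$, and let $\bar e_{\rm LLM}=\bar e_{2N}$ with $N\ge2$. The LLM is worth $2N$ observations, and the analyst wishes to certify that it is worth more than $N$. Constants in this section may depend on $\beta$.

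Here $\Delta_M\asymp M^{-\beta}$ for $M\le N$. Also $t_M\le M^{-\beta}$, with $t_M\asymp M^{-\beta}$ for $M\le N/2$. Substituting in (2.2) gives
$$\Gamma\asymp\begin{cases}N^{(1-\beta)/2},&\beta<1,\\ \log N,&\beta=1,\end{cases}\qquad K_r\asymp\min\big\{\sqrt N,\ 1+r^{-1/(1+2\beta)}\big\}.$$
Theorem 4.3 then yields the following costs. In the last row the constants also depend on $r$.

| Monotonicity | $0<\beta<1$ | $\beta=1$ |
|---|---|---|
| not assumed | $N^{1+2\beta}\log N$ | $N^3\log N$ |
| radius $0$ | $N^{1+2\beta}$ | $N^3$ |
| fixed radius $r>0$ | $N^{1+\beta}$ | $N^2\log^2N$ |

The neighborhood can be small. When $\beta=1/2$, the cost is of order $N^2$ for $r\le1/N$, of order $N/r$ for $1/N\le r\le N^{-1/2}$, and of order $N^{3/2}$ for all larger $r$. By Proposition 4.1(b), block-out cross-validation can fail with $cN^2$ observations even when $r=\infty$.

## 6 Extension: Approximate Monotonicity

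The improvement survives violations of monotonicity that shrink with the training size.

**Proposition 6.1.** *Let $e_M(P)$ be nonincreasing, let $r>0$, and let $\tau_1\ge\tau_2\ge\dots\ge0$. Suppose that $e_{M'}(Q)\le e_M(Q)+\tau_M$ whenever $M\le M'\le N$ and $d_H(P,Q)\le r$. Then*
$$\max_{M\le N}\sigma_M\le\widetilde\Lambda\equiv K_r+6\Gamma+6\sum_{M\le N}\sqrt{\frac{\tau_M}M}+\frac1r\sum_{M\le N}\frac{\tau_M}M.$$
*Theorem 4.2(d) holds for this $P$ with $\widetilde\Lambda$ in place of $\Lambda_r$.*

*Proof.* In the proof of Theorem 4.1, add $\tau_{M_{j-1}}$ to $\delta$. With $k=M_{j-1}$, this adds at most $3\sqrt{k\tau_k}+\tau_k/(2r)$ to the $j$th term. That amount is at most
$$\sum_{k/2<M\le k}\Big(6\sqrt{\tau_M/M}+\frac{\tau_M}{rM}\Big).$$
Summing over $j$ proves the first claim. The proof of Theorem 4.2(d) uses the neighborhood only through the bound on $\max_M\sigma_M$. ∎

For the curve of Section 5 with $\beta<1$ and fixed $r$, violations of size $\tau_M=O(M^{-\beta})$ still allow certification from $O(N^{1+\beta}\log N)$ observations.

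## 7 Conclusions

For bounded losses and error levels between 0.1 and 0.5, we have found the worst-case cost of certifying an equivalent sample size, for each nonincreasing error curve and up to constants. Under GHL's assumption as stated, block-out cross-validation has the optimal rate. If the assumption also holds in nearby populations, reusing the data across more training sets can lower the cost by a power of $N$. Even then, the term $N/\Delta$ remains. In the worst case, showing that an LLM is worth $N$ observations takes at least of order $N$ observations.

## Appendix A: Upper Bounds

We use three classical facts. Let $U$ be the U-statistic, on $\nu$ independent observations, of a symmetric kernel $h$ of order $m$ with values in $[0,1]$.

- **Decomposition** (Hoeffding, 1948). We have $U-Eh=\nu^{-1}\sum_i\psi^h(Z_i)+R$, with $ER^2=\sum_{d=2}^m\binom md\binom\nu d^{-1}W_d$. Here $W_d$ is the variance of the order-$d$ part of $h$, and $\sum_{d\ge1}W_d=\operatorname{Var}h$. Hence $ER^2\le m^2/(4\nu^2)$.
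- **Concentration** (Hoeffding, 1963). Each tail of $U-Eh$ beyond $t$ has probability at most $\exp(-2\lfloor\nu/m\rfloor t^2)$.
- **Berry–Esseen** (Shevtsova, 2011). Consider a sum of i.i.d. centered variables bounded by $b$ in absolute value, with total variance $s^2$. Its standardized distribution function is within $b/(2s)$ of the standard normal distribution function $\Phi$.

Given a group's data, the average loss in Section 3.1 has mean equal to the U-statistic of $h_M$, and variance at most $(M+1)^2/(4\nu^2)$. Therefore
$$\widehat\Delta_M-\Delta_M=\frac1\nu\sum_{i=1}^\nu\varphi_M(Z_i)+R_M,\qquad ER_M^2\le\frac{(M+1)^2}{2\nu^2}, \tag{A.1}$$
where $\varphi_M$ is $\psi_M$ minus the LLM's centered loss. Note that $|\varphi_M|\le M+2$ and $\|\varphi_M\|\le\sigma_M+\frac12$.

**Proof of Theorem 4.2.** *(a)* Put $b=M+2$ and $s^2=\nu\|\varphi_M\|^2$. We claim that $\Pr(\sum_i\varphi_M(Z_i)>2b)\le\frac12$. If $s\le2b$, this is Cantelli's inequality. Otherwise $y=2b/s<1$, and Berry–Esseen bounds the probability by $1-\Phi(y)+y/4$. This is at most $\frac12$, because $\Phi(y)\ge\frac12+y/3$ on $[0,1]$.

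By Chebyshev's inequality, $\Pr(R_M>3b/\nu)\le1/18$. Under $H_{0,M}$, each group therefore exceeds the threshold with probability at most $5/9$.

For $6\le G\le10$, rejection requires every group, so its probability is at most $(5/9)^6<0.05$. For $G\ge11$, Chernoff's bound gives at most $e^{-0.28G}<0.05$, since the Kullback–Leibler divergence of Bernoulli$(0.9)$ from Bernoulli$(5/9)$ exceeds $0.28$.

The rest is GHL's argument. If $\widehat N>N^*$, the hypothesis at the first grid size at or above $N^*$ was rejected. That hypothesis is true if the grid is the finest or if $P\in\mathcal P_0$.

*(b)* Let $D$ be the maximum of $|\widehat\Delta_M-\Delta_M|$ over grid sizes $M\le N$, in one group. We claim that
$$\|D\|\le C\big(\Lambda_r/\sqrt\nu+N/\nu\big). \tag{A.2}$$
For the grid $\{N\}$, this follows from (A.1) and Theorem 4.1.

For the doubling grid, let $M_0$ be a minimizer in $K_r$, rounded up to a power of two, and let $M_0=N$ if $r=0$. Bound the linear terms in (A.1) one by one up to $M_0$, and telescope them above $M_0$. By (2.1) and (4.1), their maximum has norm at most
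$$\frac1{\sqrt\nu}\Big(\frac12+\sum_{2^j\le M_0}\sigma_{2^j}+\sum_{M_0<2^j\le N}\|\psi_{2^j}-\psi_{2^{j-1}}\|\Big)\le\frac{C\Lambda_r}{\sqrt\nu}.$$
The norms of the remainders sum to at most $CN/\nu$. This proves (A.2).

For a large enough constant in the condition on $n$, we have $\nu>N$, all thresholds up to size $N$ are at most $\Delta/2$, and $\Pr(D\ge\Delta/2)\le1/60$. Since $\Delta_M\ge\Delta$, a union bound over the six groups finishes the proof.

*(c)* For large $C$, the threshold at size $M\le N$ is at most $\Delta_M/2$. The error of $\widehat\Delta_M$ has three parts: the U-statistic, the random choice of subsets, and the LLM's sample mean. Apply the concentration bound to each with $t=\Delta_M/6$, conditioning on the data for the second. A group fails to exceed the threshold with probability at most
$$3\exp(-c\nu\Delta_M^2/M)\le3(N-M+2)^{-8}.$$
The sum over groups and sizes is at most $18\sum_{k\ge2}k^{-8}<0.1$.

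*(d)* By (A.1), Theorem 4.1 and Chebyshev's inequality, each group fails at each size $M\le N$ with probability at most $1/20$. By Hoeffding's inequality, a tenth or more of the groups fail with probability at most $e^{-G/200}\le1/(10N)$. Sum over $M$. ∎

**Proof of Proposition 4.1(a).** Computed on the $B\ge2$ blocks, $\widehat e^{\,CV}_M-\widehat e_{\rm LLM}$ is a U-statistic of order two in the blocks. Its mean is $\Delta_M$ and its kernel lies in $[-1,1]$. Each of its tails beyond $t$ thus has probability at most $\exp(-cnt^2/M)$. This gives size $0.05$ for large $C$. Power follows by taking $t=\Delta_M/2$, with the union bound in part (c) above. ∎

## Appendix B: Lower Bounds

In this appendix, $t_M$, $\Gamma$, $K_r$ and $\Delta_M$ refer to the profile, and $n$ is any sample size that satisfies the two requirements of Definition 2.1.

### B.1 Preliminaries

**Reduction to testing.** Suppose $P\in\mathcal P_r$ has the profile, and $Q_1,\dots,Q_L\in\mathcal P_r$ all have $N^*\le N$. Let $\bar Q=L^{-1}\sum_lQ_l^n$. The event $\{\widehat N>N\}$ has probability at least $0.9$ under $P^n$ and at most $0.05$ under $\bar Q$. Total variation distance is at most $\frac12\sqrt{\chi^2}$, so
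$$\chi^2(\bar Q\,\|\,P^n)\ge2.89.\quad\text{For } L=1,\text{ this implies } n\,\chi^2(Q_1\|P)\ge1. \tag{B.1}$$

**A family of problems.** Let $Z=(x,v,Y)\in\{-1,1\}^3$. A forecast $\hat y\in[-1,1]$ incurs loss $(1-\hat yY)/2$, which is the misclassification rate of a random sign with mean $\hat y$. The LLM predicts $v$. Under $P_\theta$, we have $Y=1$, $Ex=\theta$ and $\Pr(v=-1)=\bar e_{\rm LLM}$, with $x$ and $v$ independent. Thus $\chi^2(P_\theta\|P_0)=\theta^2$.

Take functions $g_M:\{-1,1\}^{M-1}\to[0,1]$ for $M\le N$. Let $\phi_M(\theta)$ be the mean of $g_M$ on independent signs with mean $\theta$. The associated comparator makes the constant forecast
$$Y_1\big(1-2g_M(x_2,\dots,x_M)\big),$$
averaged over all orderings of its training data. For $M>N$, it uses $g_N$ and ignores the extra arguments. In *any* population $Q$,
$$e_M(Q)=\tfrac12+(E_QY)^2\big(\phi_M(E_Qx)-\tfrac12\big). \tag{B.2}$$
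So $e_M(P_\theta)=\phi_M(\theta)$, and the curve is nonincreasing at $Q$ whenever $\phi_M(E_Qx)$ is.

**Lemma B.1.** *Let $b_1,\dots,b_k\in[0,\frac14]$ and $\Pi(\theta)=\prod_{l\le k}\big(1-(b_l+\theta/4)^2\big)$. There is a function $g:\{-1,1\}^{2k}\to[0,4]$ whose mean on independent signs with mean $\theta$ is $\Pi(\theta)$, for every $\theta\in[-1,1]$.*

*Proof.* The nonnegative function
$$\tilde g(x)=\prod_{l\le k}(1-b_l-x_{2l-1}/4)(1+b_l+x_{2l}/4)$$
has the required mean. Let $g$ be its average over permutations of the arguments. Then $g$ depends only on the number $s$ of positive signs. If $s\in\{0,2k\}$, then $g=\Pi(\mp1)\le1$.

Otherwise put $p=s/(2k)$ and $q=1-p$, and draw signs with mean $\theta=2p-1$. Then
$$g(s)\binom{2k}sp^sq^{2k-s}=\Pi(\theta)\,\widetilde P(s)\le\widetilde P(s),$$
where $\widetilde P$ is the law of the number of positive signs after reweighting by $\tilde g/\Pi(\theta)$.

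Under this reweighting the signs remain independent, and each sign's odds change by a factor in $[\frac13,3]$. The count therefore has variance $V\ge2kpq/3$. Its characteristic function has modulus at most $e^{-2V\sin^2(t/2)}$, so Fourier inversion gives
$$\widetilde P(s)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2Vt^2/\pi^2}dt\le\sqrt{\frac\pi{8V}}.$$
Finally, $\binom{2k}sp^sq^{2k-s}\ge(16kpq)^{-1/2}$ (Cover and Thomas, 2006, Lemma 17.5.1). Hence $g(s)\le\sqrt{3\pi}<4$. ∎

For odd $k$, let $F_k(\theta)$ be the mean of the majority of $k$ independent signs with mean $\theta$, and let $s_k=F_k'(0)$.

**Lemma B.2.** *We have $s_1=1$, $s_{k+2}=s_k(k+2)/(k+1)$, $(k+1)/2\le s_k^2\le k$, and*
$$F_{k+2}(\theta)-F_k(\theta)=(s_{k+2}-s_k)\,\theta\,(1-\theta^2)^{(k+1)/2}.$$
*For each $y\in(0,\frac45]$, there is $\theta\in(0,1]$ with $\theta\le4y/\sqrt k$ and $F_k(\theta)\ge y$.*

*Proof.* Differentiating the binomial tail gives $F_k'(\theta)=s_k(1-\theta^2)^{(k-1)/2}$, with $s_k=k\,2^{1-k}\binom{k-1}{(k-1)/2}$. The recursion follows, and the bounds on $s_k^2$ follow by induction. The two sides of the displayed identity vanish at zero and have the same derivative.

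For the last claim, let $\theta_0=\min\{1,3/\sqrt k\}$. Then $F_k(\theta_0)\ge1-2e^{-9/2}>\frac45$, by Hoeffding's inequality or because $F_k(1)=1$. Since $F_k$ is concave on $[0,1]$, we may take $\theta=\frac54y\theta_0$. ∎

### B.2 Proof of the Lower Bounds in Theorem 4.3

**Step 1: $n\ge c/\Delta^2$.** Take $g_M=\bar e_M$. This comparator is monotone in every population. Compare $P_0$ with the population in which $\Pr(v=-1)$ is raised to $\bar e_N$. The $\chi^2$ divergence is at most $12\Delta^2$, and (B.1) applies.

**Step 2: $n\ge cN/\Delta$.** For $N=1$, use Step 1. Otherwise take $g_M=\bar e_M$ for $M<N$, and
$$g_N=\bar e_N\,1\{\text{all } N-1\text{ signs are }-1\}.$$
This comparator is again monotone in every population, and $P_{-1}$ has the profile. Choose $p$ with $(1-p)^{N-1}=\bar e_{\rm LLM}/\bar e_N$. Then $N^*(P_{2p-1})\le N$, and $P_{2p-1}^n\ge(1-p)^nP_{-1}^n$ as measures. Hence $0.05\ge0.9(1-p)^n$. Since $\log(\bar e_N/\bar e_{\rm LLM})\le10\Delta$, we get $n\ge(N-1)/(4\Delta)$.

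Because $\Lambda_r\le3\sqrt N$, Step 2 settles the case $\Delta>1/200$. Assume $\Delta\le1/200$ in Steps 3 and 4.

**Step 3: $n\ge c\Gamma^2/\Delta^2$.** We first give a construction for any $N\ge5$. Define $J$ by $2^J<N\le2^{J+1}$. For $2\le j\le J$, put
$$d_j=\bar e_{2^j}-\bar e_{\min\{2^{j+1},N\}},\qquad k_j=2^{j-2},\qquad b_j=\tfrac14\sqrt{d_j/k_j},$$
and let $S=\sum_j\sqrt{k_jd_j}$. For $2^j\le M<2^{j+1}$ with $M\le N$, we have $t_M\le\sum_{i\ge j}d_i$. The sizes $M\le3$ contribute less than 2 to $\Gamma$, so
$$\Gamma\le2+\sum_{j=2}^J2^{j/2}\sum_{i\ge j}\sqrt{d_i}\le2+7S.$$

Define $\Pi_1=1$ and
$$\Pi_j(\theta)=\prod_{i=2}^j\big(1-(b_i+\theta/4)^2\big)^{k_i}.$$
Put $A_M=1$ for $M\le4$. For $2^j<M\le\min\{2^{j+1},N\}$, put
$$A_M=(1-w_M)\Pi_{j-1}+w_M\Pi_j,\qquad w_M=(\bar e_{2^j}-\bar e_M)/d_j,$$
with $w_M=1$ if $d_j=0$. Finally, let
$$\phi_M(\theta)=\big(\bar e_M-\tfrac1{10}A_M(0)\big)+\tfrac1{10}A_M(\theta).$$

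*The curve is realizable.* By Lemma B.1, $\Pi_j$ is the mean of a $[0,4]$-valued function of $2\sum_{i\le j}k_i<2^j$ signs. So $\phi_M$ is the mean of a $[0,0.9]$-valued function of $M-1$ signs. Since $\phi_M(0)=\bar e_M$, the population $P_0$ has the profile.

*The comparator is monotone in every population.* Every factor of $\Pi_j$ lies in $[0,1]$, so $A_M(\theta)$ is nonincreasing in $M$. Also $\Pi_{j-1}(0)-\Pi_j(0)\le k_jb_j^2\le d_j$, which gives
$$A_{M-1}(0)-A_M(0)\le\bar e_{M-1}-\bar e_M.$$
Both summands of $\phi_M$ are therefore nonincreasing, and (B.2) applies.

*The error is sensitive to $\theta$.* We have $A_N=\Pi_J$ and $\Pi_J(0)\ge1-\sum_jd_j/16\ge39/40$. For $\theta\in[0,1]$,
$$\frac{1-(b_j+\theta/4)^2}{1-b_j^2}\le\exp\Big(-\frac{b_j\theta}2-\frac{\theta^2}{16}\Big).$$
Since $\sum_jk_jb_j=S/4$ and $\sum_jk_j\ge N/8$,
$$\phi_N(0)-\phi_N(\theta)\ge\frac{39}{400}\Big(1-\exp\Big(-\frac{S\theta}8-\frac{N\theta^2}{128}\Big)\Big). \tag{B.3}$$

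If $\Gamma<9$, Step 1 suffices. Otherwise $N\ge5$ and $S\ge\Gamma/9\ge1$. Take $\theta=200\Delta/S\le1$. Using $1-e^{-y}\ge y/2$ on $[0,1]$, the right side of (B.3) is at least $\Delta$. Thus $N^*(P_\theta)\le N$, and (B.1) gives $n\ge\theta^{-2}\ge c\Gamma^2/\Delta^2$.

**Step 4: $n\ge cK_r^2/\Delta^2$.** By Step 1, we may assume $K_r\ge3$, so $r<\infty$. Define $T_s(\theta)$ for $s\ge0$ by linear interpolation in $s$ through $T_0=0$ and $T_{s_k}=F_k$. Lemma B.2 gives three properties.

- If $s'\ge s$, then $T_{s'}(\theta)-T_s(\theta)$ lies between $0$ and $(s'-s)\theta$.
- If $s\le\sqrt{(M-1)/2}$, then $T_s$ is the mean of a $[-1,1]$-valued function of $M-1$ signs.
- If $s\ge1$ and $0<y\le\frac45$, then $T_s(\theta)\ge y$ for some $\theta\in(0,1]$ with $\theta\le6y/s$. To see this, choose $k$ with $s_k\le s<s_{k+2}\le\frac32\sqrt k$.

For $r>0$, put $\lambda_1=0$ and
$$\lambda_M=\min\Big\{\sqrt{(M-1)/2},\ \lambda_{M-1}+\frac{\bar e_{M-1}-\bar e_M}r\Big\}.$$
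Unrolling the recursion gives $\lambda_N=\min_{M\le N}\{\sqrt{(M-1)/2}+t_M/r\}$. For $r=0$, put $\lambda_M=\sqrt{(M-1)/2}$. In both cases $\lambda_M$ is nondecreasing, and
$$\lambda_N\ge(K_r-1)/\sqrt2\ge K_r/3\ge1.$$

Take $\phi_M(\theta)=\bar e_M-\frac1{10}T_{\lambda_M}(\theta)$, which is realizable by the second property. By the first property, it is nonincreasing in $M$ whenever $\theta\ge-2r$. Since $|E_Qx-E_Px|\le2d_H(P,Q)$, equation (B.2) shows that $P_\theta\in\mathcal P_r$ for all $\theta\ge0$.

The population $P_0$ has the profile. The third property, with $y=10\Delta$, gives a $\theta\le60\Delta/\lambda_N$ for which $N^*(P_\theta)\le N$. Now (B.1) gives $n\ge cK_r^2/\Delta^2$.

Steps 1–4 together prove the lower bound on $n_r$.

**Step 5: the bound on $n_{\rm all}$.** Fix $M\le N$, let $L=N-M+1$, and let $k\ge M/2$ be the largest odd integer not exceeding $M$. Replace the covariate $x$ by signs $x^{(M)},\dots,x^{(N)}$, which are independent and fair under $P$. Keep $v$ and $Y$ as before.

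At training size $l\in\{M,\dots,N\}$, the comparator forecasts $1-2\bar e_l(1-\xi_l)$, where $\xi_l$ is the majority of $x^{(l)}$ among its first $k$ observations. This forecast lies in $[-1,1]$ because $\bar e_l\le\frac12$. At any other size $l$, it forecasts $1-2\bar e_{\min\{l,N\}}$. Then $P$ has the profile.

Apply Lemma B.2 with $y=\Delta_M/\bar e_M\le\min\{\frac45,10\Delta_M\}$. This gives a $\theta$ with $F_k(\theta)\ge y$ and $\theta^2\le C\Delta_M^2/M$. Let $Q_l$ differ from $P$ only in giving $x^{(l)}$ mean $\theta$. Then
$$e_l(Q_l)=\bar e_l(1-F_k(\theta))\le\bar e_M(1-y)=\bar e_{\rm LLM},$$
so $N^*(Q_l)\le N$. The $L$ likelihood ratios are independent under $P^n$, so
$$\chi^2(\bar Q\,\|\,P^n)=\frac{(1+\theta^2)^n-1}L.$$
By (B.1), $n\theta^2\ge\log(L+1)$. Maximizing over $M$ completes the proof. ∎

### B.3 Proof of Proposition 4.1(b)

Use the comparator of Step 3 and the population $P_0$. Under each $P_\theta$, the loss of the fitted rule is a function $\bar g(x_1,\dots,x_N)$ of the training signs alone.

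By (B.3), the mean of $\bar g$ changes by at least a positive absolute constant between $\theta=0$ and $\theta=N^{-1/2}$. The $\chi^2$ divergence between the two laws of the training sample is $(1+1/N)^N-1<2$. The Cauchy–Schwarz inequality therefore gives $\operatorname{Var}_{P_0}(\bar g)\ge c$.

The LLM's loss depends only on $v$, which is independent of $x$. Hence $\widehat e^{\,CV}_N-\widehat e_{\rm LLM}$ is the average of $B$ i.i.d. variables in $[-1,1]$, with mean $\Delta$ and variance at least $c$. By Berry–Esseen, it is nonpositive with probability at least
$$\Phi(-C\Delta\sqrt B)-C/\sqrt B.$$
This is at least $0.4$ when $B$ exceeds a large constant and $B\Delta^2$ is below a small one. ∎
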